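\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Minimax goodness-of-fit tests for the fixed effects of binary mixed models with an unspecified random part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear mixed effects model the functional form of the fixed effects can be checked even when the random effects design matrix is wrong. We determine what becomes of this property for binary outcomes and a nonlinear link. There are $n$ clusters of size $m$, and the covariates are drawn independently from a known density on $[0,1]^d$, bounded above and below. The random part is any centered random function with bounded H\"older norm of order $s$, and the fixed part has smoothness $\gamma\ge s$. For analytic non-polynomial links and $m\ge n^{\epsilon}$, we show that the smallest uniformly detectable mis-specification of the fixed part is, up to constants,
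$$n^{-1/2}+\max_{k\ge1}\,(nm^k)^{-1/\kappa_k},\qquad \kappa_k=2+\frac{(k-1)d}{ks}+\frac{d}{2\max(\gamma,ks)}.$$
This rate has infinitely many phase transitions in the cluster size, whereas for the identity link the maximum reduces to the term $k=1$. For the logit and probit links some fixed alternatives are undetectable when $m$ is bounded, and a polynomial rate is attainable if and only if $m$ is at least of order $\log n$. For these links a correctly specified fixed part with an intercept can be estimated at the rate $n^{-1/2}$ if and only if $m$ is at least of order $n^{d/(8s)}$. If the random part is instead normal, with an unknown design, the testing rate for these links and fixed $m\ge2$ is $n^{-1/\kappa_2}$, provided that there is an intercept and $\max(\gamma,2s)\ge d/4$.
\end{abstract}

\section{Introduction}

Consider a (single-level) generalized linear mixed effects model (GLMM) for binary outcomes,
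\begin{equation}\label{mod}
\psi\{\Pr(y_{ij}=1\mid x_{ij},b_i)\}=f(x_{ij})+b_i(x_{ij}),\qquad i=1,\ldots,n,\quad j=1,\ldots,m,
\end{equation}
where $y_{ij}$ and $x_{ij}\in[0,1]^d$ are the outcome and the covariates of observation $j$ in cluster $i$, $\psi$ is the link, $f$ is the fixed part and $b_1,\ldots,b_n$ are independent copies of a random function with mean zero. A fitted model sets $f(x)=\bm X(x)\bm\beta$ and $b_i(x)=\bm Z(x)\bm b_i$, where $\bm X(x_{ij})$ and $\bm Z(x_{ij})$ are the rows of the fixed and random effects design matrices. Let $\M$ be the $p$-dimensional space of functions $\bm X(\cdot)\bm\beta$.

When such a model fits poorly, the analyst needs to know which design matrix to change. \citet{Pan05} check GLMMs with cumulative sums (cusums) of residuals, and \citet{Linden26} gives a grouping test for the mixed logistic model. For linear mixed models (LMMs), \citet{Blagus19} use two cusum processes to tell the two causes of lack-of-fit apart; see also \citet{Peterlin23} and, for nested and crossed designs, \citet{Peterlin26a,Peterlin26b}. Their procedure rests on a test of the fixed part which stays centered whatever the design and the distribution of the random effects. They end by warning that the separation may be problematic under a nonlinear link. The source of the difficulty is known: the marginal mean then depends on the random part \citep{Zeger88}, so a wrong random part can bias the fixed effects \citep{Heagerty01}. What has been missing, as far as we know, is an account of how well the best possible test can do. We give one for the null hypothesis
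$$H_0^F:\ f\in\M,\mbox{ with the design and the distribution of the random effects unspecified,}$$
under the smoothness, boundedness and sampling assumptions of Section \ref{sec:not}.

Minimax specification testing with independent observations is well understood \citep{Guerre02,Ingster03}. With clustered data and the identity link the problem concerns the mean of discretely observed curves. There \citet{Cai11} found one phase transition between sparse and dense sampling, and \citet{Patilea26} treat goodness-of-fit. We claim no novelty for that link. For nonlinear links, \citet{Hall08} recover a latent Gaussian process from two moments, through an approximation for small variance. Without covariates (\ref{mod}) is a binomial mixture, of which only $m$ moments are identified; see \citet{Vinayak19} and \citet{Lee26} for rates.

Our methods are closest to those for integral functionals of a single function \citep{Bickel88,Birge95}. We take from that literature the expansion around a pilot estimator and the multiscale truncation of its higher order terms \citep{Kerk96,Tchetgen08,Robins08}. Our lower bounds combine Ingster's random signs with moment matching \citep{Lepski99}. Moment matching whose failure is visible only when several visits fall in a small set also appears, for a latent covariance, in \citet{Latent26}. For a single function the linear and quadratic terms determine the rate. We find that with many clusters terms of arbitrarily high order can determine it, depending on the cluster size.

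After fixing the notation we state the minimax rates. We then construct the residuals that attain them, study the cusum process of these residuals, and describe the alternatives that are hardest to detect. A discussion follows. All proofs are in the supplementary information at the end of the paper.

\section{Notation, definitions and assumptions for (single-level) binary GLMMs}
\label{sec:not}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and the inner product of $L^2[0,1]^d$, which contains $\M$. Let $\Gamma_\M$ be the orthogonal projection onto $\M$, and $\dist(f,\M)=\|f-\Gamma_\M f\|$. For a real random variable put $\|V\|_{(r)}=(E|V|^r)^{1/r}$. The H\"older norm of order $s>0$ is
$$\|g\|_{C^s}=\max_{|\bm\nu|<s}\sup_x|\partial^{\bm\nu} g(x)|+\max_{|\bm\nu|=\lceil s\rceil-1}\sup_{x\ne x'}\frac{|\partial^{\bm\nu} g(x)-\partial^{\bm\nu} g(x')|}{|x-x'|^{s-|\bm\nu|}}.$$
Fix $0<s\le\gamma<\infty$ and $L>0$, and let $n\ge2$. We assume the following.
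\begin{itemize}
\item[(C1)] The $x_{ij}$ are independent of each other and of the $b_i$. They have a known density $\pi$ which is bounded and bounded away from zero. Given all $x_{ij}$ and $b_i$, the outcomes are independent and follow (\ref{mod}).
\item[(C2)] The link $\psi$ is real-analytic on $(0,1)$, $\psi'>0$, and the range of $\psi$ contains $[-2L,2L]$.
\item[(C3)] $\|f\|_{C^\gamma}\le L$. The $b_i$ are independent and identically distributed, $Eb_i(x)=0$ for all $x$, and $\|b_i\|_{C^s}\le L$ almost surely.
\end{itemize}
Thus $\bm Z$, its number of columns and the distribution of $\bm b_i$ are unknown, and are restricted only through (C3). Write $F=\psi^{-1}$, $\theta_i=f+b_i$ and $P_i=F(\theta_i)$. Let $k^*$ be the degree of $\psi$ if it is a polynomial, and let $k^*=\infty$ otherwise. The (centered and rescaled) identity link has $k^*=1$. The logit, probit and complementary log-log links have $k^*=\infty$.

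Fix $\alpha\in(0,1/2)$. The \emph{minimax separation} $\rho_{n,m}$ is the infimum of those $\rho$ for which some test has both error probabilities at most $\alpha$, uniformly over the models satisfying (C3), when testing
$$f\in\M\qquad\mbox{against}\qquad\dist(f,\M)\ge\rho .$$
Clearly $\rho_{n,m}\le L$. The letters $c$ and $C$ denote positive constants which may change from line to line. They, and the tests, may depend on $d,s,\gamma,L,\alpha,\pi,\psi,\M$ and on other quantities declared fixed. The constants never depend on $n$, $m$, $f$ or the distribution of $b_i$. We write $u\asymp v$ for $cv\le u\le Cv$.

\section{Various aspects of testing the fixed effects part of a GLMM}
\label{sec:main}

There are three questions. How large must a mis-specification of the fixed part be before it can be told apart from every admissible random part? Can this be done with small clusters? And what is gained by assuming normal random effects? Define
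\begin{equation}\label{kappa}
\kappa_k=2+\frac{(k-1)d}{ks}+\frac{d}{2\max(\gamma,ks)},\qquad k=1,2,\ldots
\end{equation}
These numbers increase strictly to $2+d/s$. Our main result answers the first question.

\begin{theorem}\label{th:main}
Assume (C1)--(C3) and fix $\epsilon>0$. For all $n$ and all $m\ge n^\epsilon$,
$$\rho_{n,m}\asymp r_{n,m}:=\max\Big\{n^{-1/2},\ \max_{1\le k\le k^*}(nm^k)^{-1/\kappa_k}\Big\}.$$
\end{theorem}

The terms can be read as follows. The random part may have bumps of width $h$ and height $h^s$. Changing only the $k$-th and higher moments of these bumps, on the probability scale, moves $f$ by about $\rho=h^{ks}$. The change is visible only through $k$ observations of one cluster which fall in one bump, and the data contain about $nm^kh^{(k-1)d}$ such $k$-tuples. The change can have independent signs on $K=\rho^{-d/\max(\gamma,ks)}$ regions. Solving $nm^kh^{(k-1)d}\rho^2=\sqrt K$ gives the $k$-th term.

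Let $m\asymp n^\mu$ and $k^*=\infty$. The exponent of $1/n$ is the minimum of $1/2$ and the lines $(1+k\mu)/\kappa_k$. Since $\kappa_k$ increases strictly, the minimizing $k$ tends to infinity as $\mu\downarrow0$, so there are infinitely many regimes. For example, if $d=s=\gamma=1$,
$$\rho_{n,m}\asymp\begin{cases}
n^{-1/2},&\mu\ge1/4,\\
(nm)^{-2/5},&1/9\le\mu\le1/4,\\
(nm^2)^{-4/11},&1/31\le\mu\le1/9,\\
(nm^3)^{-6/17},&1/65\le\mu\le1/31,
\end{cases}$$
and in general term $k$ gives way to term $k+1$ at $\mu=1/(6k^2+4k-1)$.

The next theorem deals with the smaller cluster sizes.

\begin{theorem}\label{th:small}
Assume (C1)--(C3).
\begin{itemize}
\item[(i)] If $m<k^*$, there are a model with $f=0$ and a model with $f\notin\M$ under which the data have the same distribution for every $n$.
\item[(ii)] For the logit and probit links and any fixed $\eta>0$, for all $n$ and $m$,
$$e^{-Cm}\le\rho_{n,m}\le C\big(e^{-cm}+n^{-s/(2s+d)+\eta}\big).$$
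\item[(iii)] For these links, if $n\to\infty$, $m/\log n\to\infty$ and $\log m/\log n\to0$, then $\rho_{n,m}=n^{-s/(2s+d)+o(1)}$.
\end{itemize}
\end{theorem}

The asymptotic theory of \citet{Blagus19} keeps the cluster sizes fixed. By (i), in that setting a test for a non-polynomial link cannot be both valid under $H_0^F$ and consistent against all $f\notin\M$. By (ii), for the logit and probit links a rate polynomial in $n$ is attainable exactly when $m$ is at least of order $\log n$. The exponent in (iii) does not involve $\gamma$: it is set by the smoothness of the random part alone.

For the third question we replace (C3) by
\begin{itemize}
\item[(C3$'$)] $\|f\|_{C^\gamma}\le L$ and $b_i(x)=\sum_{r\ge1}Z_r(x)\zeta_{ir}$, where the $\zeta_{ir}$ are independent standard normal. The unknown map $\bm Z:[0,1]^d\to\ell^2$ satisfies $\|\bm Z\|_{C^s}\le L$, with the $\ell^2$ norm in place of the absolute value.
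\end{itemize}
Let $\rho^{G}_{n,m}$ be the corresponding minimax separation.

\begin{theorem}\label{th:gauss}
Assume (C1) and (C3$'$), with the logit or probit link. Suppose that $\M$ contains the constants and $\max(\gamma,2s)\ge d/4$. For every fixed $m\ge2$,
$$\rho^G_{n,m}\asymp n^{-1/\kappa_2}.$$
\end{theorem}

Normality therefore makes two observations per cluster sufficient. Not knowing $\bm Z$ still costs a power of $n$, since $n^{-1/\kappa_2}$ is slower than the classical rate $n^{-1/\kappa_1}=n^{-2\gamma/(4\gamma+d)}$.

\section{Constructing residuals on the scale of the linear predictor}
\label{sec:res}

From each cluster we build a function $T_i$ which is nearly unbiased for $\theta_i=\psi(P_i)$. Its mean is then close to $f$ whatever the random part. We consider one cluster and drop the index $i$.

Let $\Pi_l$, $l\ge0$, be the orthogonal projection onto the functions which are polynomials of degree at most $\lceil\gamma\rceil$ on each dyadic cube of side $2^{-l}$. Put $\Pi_{-1}=0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. The $\Delta_l$ are mutually orthogonal projections. The kernels of $\Pi_l$ and $\Delta_l$ are bounded by $C2^{ld}$ and vanish when $|x-x'|>C2^{-l}$. Hence, by Taylor's formula,
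\begin{equation}\label{approx}
\sup_x|g(x)-\Pi_lg(x)|\le C\|g\|_{C^t}2^{-lt},\qquad t\in\{s,\gamma\}.
\end{equation}
Split the cluster into disjoint blocks $\mathcal B_r$ of $m'$ observations. Given $b$,
\begin{equation}\label{block}
\hat\Delta_l^{(r)}(x)=\frac1{m'}\sum_{j\in\mathcal B_r}\frac{\Delta_l(x,x_j)\,y_j}{\pi(x_j)}
\end{equation}
is unbiased for $\Delta_lP(x)$, and different blocks are independent.

Let $\rho\in(0,1]$ be the bias that we tolerate, and define $\Lambda\ge0$ by $2^{-s\Lambda}=\rho$. For $\bm l\in\{0,1,\ldots\}^k$, with $|\cdot|_1$ the $\ell^1$ norm and $\bm 1_S$ the indicator vector of $S$, set
$$D(\bm l)=\min_{\emptyset\ne S\subset\{1,\ldots,k\}}\Big|\bm l-\frac{\Lambda}{|S|}\bm 1_S\Big|_1,\qquad
\mathcal I_k=\Big\{\bm l:\ |\bm l|_1\le\Lambda+\frac{D(\bm l)}{8k}\Big\}.$$
The set $\mathcal I_k$ is finite because $D(\bm l)\le|\bm l|_1+\Lambda$. Given a pilot $\hat P$, we estimate $(P-\hat P)^k$ by
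$$V_k=\sum_{\bm l\in\mathcal I_k}\ \prod_{r=1}^k\big(\hat\Delta^{(r)}_{l_r}-\Delta_{l_r}\hat P\big),\qquad V_0=1 .$$
The simpler truncation $|\bm l|_1\le\Lambda$ would leave powers of $\log(1/\rho)$ in our bound for the bias. The term $D(\bm l)$ removes them by admitting more products where their variance is small. Using the minimum over $S$ makes this work for the noise terms of all orders at once.

For a random function $W$ and an orthogonal projection $\Gamma$ of finite rank, let $N_\Gamma(W)^2$ be the Hilbert--Schmidt norm of the second moment matrix $E(\Gamma W\otimes\Gamma W)$. Put
$$v_k(\rho,K,m)=\frac{\sqrt K}{m}+\sum_{q=2}^k m^{-q}\rho^{-(q-1)d/(qs)}\min\{K,\rho^{-d/(qs)}\}^{1/2}.$$

\begin{lemma}\label{lem:prod}
Assume (C1), and fix $k\ge1$ and $A>0$. Let $\Hs$ be generated by $b$ and the observations outside $\mathcal B_1,\ldots,\mathcal B_k$. Let $\hat P$ and $a$ be $\Hs$-measurable random functions with $|a|\le A$. Suppose that, for all $x$, $u=P-\hat P$ satisfies $u(x)=\sum_l\Delta_lu(x)$ almost surely, and $\|\Delta_lu(x)\|_{(2k)}\le A2^{-ls}$ for all $l$. Then
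$$aV_k=au^k+B+\Er,\qquad\sup_x\|B(x)\|_{(2)}\le C\rho,\qquad E(\Er\mid\Hs)=0,$$
and $N_\Gamma(\Er)^2\le Cv_k(\rho,K,m')$ for every $\Gamma$ of rank at most $K$.
\end{lemma}

Now let $m\ge n^\epsilon$. If $k^*=\infty$, take $J=\lceil(2s+d)/(\epsilon s)\rceil$ and blocks $\mathcal B_0,\ldots,\mathcal B_J$ of size $m'=\lfloor m/(J+1)\rfloor$. Let $\hat P=\sum_{l\le l_0}\hat\Delta_l^{(0)}$, where $l_0$ is the largest integer with $2^{l_0(2s+d)}\le m'$. Let $\tilde\psi$ be a smooth, compactly supported function on the real line which equals $\psi$ on $[F(-2L),F(2L)]$. If $k^*<\infty$, take instead $J=k^*$, $\hat P=1/2$ and $\tilde\psi=\psi$. In both cases define
\begin{equation}\label{T}
T=\sum_{k=0}^J\frac{\tilde\psi^{(k)}(\hat P)}{k!}\,V_k .
\end{equation}

\begin{proposition}\label{prop:T}
Assume (C1)--(C3) and $m\ge\max(n^\epsilon,J+1)$. Then $T=\theta+B+\Er$, where $\sup_x\|B(x)\|_{(2)}\le C(\rho+n^{-1})$, $E\Er=0$ and $N_\Gamma(\Er)^2\le Cv_J(\rho,K,m)$ for every $\Gamma$ of rank at most $K$.
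\end{proposition}

For the test, let $l_\rho\ge0$ be the smallest integer with $2^{-\gamma l_\rho}\le\rho$. Let $\Gamma_\rho$ project onto the orthogonal complement of $\M$ in $\M+\mbox{Im}(\Pi_{l_\rho})$. Its rank is at most $C\rho^{-d/\gamma}$. The test statistic is
$$U=\frac1{n(n-1)}\sum_{i\ne i'}\langle\Gamma_\rho T_i,\Gamma_\rho T_{i'}\rangle .$$

\begin{lemma}\label{lem:test}
Fix $A>0$. Let $\|f\|_{C^\gamma}\le L$, and let $T_1,\ldots,T_n$ be any independent and identically distributed random functions with $\|ET_1-f\|\le A\rho$ and $N_{\Gamma_\rho}(T_1)^2\le An\rho^2$. There are constants $C_1,C_2$ such that the test rejecting for $U>C_1\rho^2$ errs with probability at most $\alpha/2$, both when $f\in\M$ and when $\dist(f,\M)\ge C_2\rho$.
\end{lemma}

With the functions (\ref{T}) and $\rho=r_{n,m}$, this test attains the rate of Theorem \ref{th:main}.

\section{Convergence of the estimated fixed effects and of the cusum process}
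\label{sec:cusum}

When $f=\bm X\bm\beta$ we estimate it by $\bm X\hat{\bm\beta}=n^{-1}\sum_i\Gamma_\M T_i$. Let $R_{n,m}$ be the minimax root mean squared error for $\bm\beta$ over the models which satisfy (C3) and $H_0^F$. Put $\bar\kappa_k=2+(k-1)d/(ks)$.

\begin{theorem}\label{th:est}
Assume (C1)--(C3), let the columns of $\bm X$ be linearly independent and include an intercept, and fix $\epsilon>0$. For $m\ge n^\epsilon$,
$$R_{n,m}\asymp\bar r_{n,m}:=\max\Big\{n^{-1/2},\ \max_{1\le k\le k^*}(nm^k)^{-1/\bar\kappa_k}\Big\}.$$
The lower bound holds for the intercept alone, and for the slope of any coordinate of $x$ which is a column of $\bm X$. If $k^*\ge2$, then along any sequence $m=m_n$ we have $R_{n,m}=O(n^{-1/2})$ if and only if $\liminf m/n^{d/(8s)}>0$.
\end{theorem}

Above this threshold, cusum processes and sign-flipping can be used as in LMMs. Define the residuals $e_i=T_i-\Gamma_\M T_i$ and, for $t\in[0,1]^d$,
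$$W_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\int e_i(x)I(x\le t)\,dx,\qquad
W_n^*(t)=\frac1{\sqrt n}\sum_{i=1}^nM_i\int e_i(x)I(x\le t)\,dx,$$
where the inequality is coordinatewise and the $M_i$ are independent random signs.

\begin{theorem}\label{th:cusum}
Assume (C1)--(C3) and $m/n^{d/(8s)}\to\infty$. In (\ref{T}) take $\epsilon=d/(8s)$, and choose $\rho$ with $\rho\sqrt n\to0$ and $m\rho^{d/(4s)}\to\infty$. Let the distribution of $b_1$ be fixed, with $\Pr(b_1\notin\M)>0$. Let $f=f_0+n^{-1/2}f_1$, with $f_0\in\M$ and $f_1$ fixed. Then, in distribution in $L^2[0,1]^d$,
$$W_n(t)\longrightarrow G_\infty(t)+\int(f_1-\Gamma_\M f_1)(x)I(x\le t)\,dx,$$
where $G_\infty$ is a non-degenerate, zero-mean Gaussian process. The conditional distribution function of $\|W_n^*\|^2$ given the data converges in probability to that of $\|G_\infty\|^2$. In particular, the Cram\'er--von Mises test calibrated by sign-flipping has asymptotically its nominal size.
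\end{theorem}

\section{Undetectability of some alternative hypotheses}
\label{sec:low}

The lower bounds need no relation between $m$ and $n$.

\begin{proposition}\label{prop:low}
Assume (C1)--(C3) and fix an integer $1\le k\le k^*$. For all $n$ and $m$,
$$\rho_{n,m}\ge c\max\{n^{-1/2},(nm^k)^{-1/\kappa_k}\}.$$
For $\bm X$ as in Theorem \ref{th:est}, the minimax root mean squared error for the intercept, and for each slope named there, is at least $c\max\{n^{-1/2},(nm^k)^{-1/\bar\kappa_k}\}$.
\end{proposition}

The alternatives are built as follows. For $w\in[-1,1]$, let $\nu_w$ put mass $2^{-k}\binom kr\{1+w(-1)^{k-r}\}$ at $r/k$, $r=0,\ldots,k$. The integral form of a $k$-th difference gives, for smooth $g$,
\begin{equation}\label{diff}
\int g\,d\nu_w-\int g\,d\nu_0=w\,(2k)^{-k}Eg^{(k)}(\bar V),
\end{equation}
where $\bar V$ is the mean of $k$ independent uniform variables on $[0,1]$. So the $\nu_w$ are probability measures with the same moments of order below $k$.

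Choose $|\theta_0|\le L/4$ with $\psi^{(k)}(F(\theta_0))\ne0$, which analyticity allows. By the implicit function theorem there is a smooth $Q$, defined near zero with $Q(0)=F(\theta_0)$, such that $\Theta(t,\xi)=\psi\{Q(t)+t\xi\}$ has mean $\theta_0$ under $\nu_0$. By (\ref{diff}),
\begin{equation}\label{G}
\int\Theta(t,\xi)\,\nu_w(d\xi)=\theta_0+wG(t),\qquad G(t)=(2k)^{-k}t^k\,E\psi^{(k)}\{Q(t)+t\bar V\}.
\end{equation}

Let $0\le\phi\le1$ be smooth, compactly supported in $(0,1)^d$ and equal to one on some cube. Take a small height $a>0$, a width $h\le1$ and a function $w:[-1,1]^d\to[-1,1]$. For each cluster toss a fair coin. On tails set $\theta\equiv-\theta_0$. On heads shift the grid $h\mathbb Z^d$ uniformly at random. For each grid point $z$ whose cell $z+[0,h)^d$ meets $[0,1]^d$, draw $\xi_z\sim\nu_{w(z)}$ independently and set
\begin{equation}\label{constr}
\theta(x)=\Theta\big\{a\phi\big((x-z)/h\big),\xi_z\big\},\qquad x\in z+[0,h)^d .
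\end{equation}
The position of $x$ within its cell is uniform, so the fixed part of this model is
\begin{equation}\label{fw}
f_w(x)=E\theta(x)=\frac12\int w(x-hv)\,G\{a\phi(v)\}\,dv .
\end{equation}
The construction has two useful features. The success probabilities are linear in $\xi_z$, so fewer than $k$ observations in a cell carry no information on $w(z)$. Also, the random shift makes $f_w$ as smooth as $w$, however small the cells are.

\section{Discussion and Conclusions}

With a nonlinear link, the fixed part can be separated from an unspecified random part only to the extent that nearby observations of one cluster reveal the moments of its success probability. Theorem \ref{th:main} gives the resulting rate up to constants when $m\ge n^\epsilon$. For smaller clusters and the logit or probit link, Theorem \ref{th:small} gives it on the logarithmic scale only. For these links and bounded clusters, a consistent diagnosis of the fixed part must rest on a further assumption about the random part. Theorem \ref{th:gauss} shows that normality is one such assumption.

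Our tests use the covariate density, the smoothness orders and, in Lemma \ref{lem:test}, the bound $L$. We did not study adaptation to these quantities, cluster-level covariates, or normal random effects with growing $m$. The lower bounds remain valid in any larger model. We have not examined the finite sample performance of the tests, and the constants in our bounds may be large when $J$ is large.

\appendix
\section*{Supplementary information}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:prod}}

The quantity $N_\Gamma(W)^2$ is the supremum of $E\langle\Gamma W,\bm A\Gamma W\rangle$ over positive semi-definite $\bm A$ with Hilbert--Schmidt norm at most one. Hence $N_\Gamma$ satisfies the triangle inequality, and $N_\Gamma(W)^2\le E\|W\|^2$. Suppose that $E\langle W,g\rangle^2\le\tau\|g\|^2$ for all $g$, and $E\|W\|^2\le\tau K'$ with $K'\le\infty$. The second moment matrix then has eigenvalues at most $\tau$ and trace at most $\tau\min(K,K')$, so
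\begin{equation}\label{N}
N_\Gamma(W)^2\le\tau\min(K,K')^{1/2}.
\end{equation}

Put $\varepsilon_l^{(r)}=\hat\Delta_l^{(r)}-\Delta_lP$. Given $\Hs$, these functions are centered and independent across $r$. For every finite set $\mathcal L$ of levels,
\begin{equation}\label{noise}
E\{\varepsilon_l^{(r)}(x)^2\mid\Hs\}\le\frac{C2^{ld}}{m'},\qquad
E\Big\{\Big\langle\sum_{l\in\mathcal L}\varepsilon_l^{(r)},g\Big\rangle^2\ \Big|\ \Hs\Big\}\le\frac{C\|g\|^2}{m'}.
\end{equation}
The first bound follows from the size and the support of the kernel. The second holds because $\sum_{l\in\mathcal L}\Delta_l$ is an orthogonal projection and $\pi$ is bounded below. It remains true if we also condition on the other blocks and let $g$ depend on them and on $\Hs$.

Each factor of $V_k$ equals $\Delta_{l_r}u+\varepsilon^{(r)}_{l_r}$. Therefore
$$aV_k=\sum_{S\subset\{1,\ldots,k\}}\sum_{\bm l\in\mathcal I_k}W_{S,\bm l},\qquad
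W_{S,\bm l}=a\prod_{r\notin S}\Delta_{l_r}u\prod_{r\in S}\varepsilon_{l_r}^{(r)} .$$
Let $\Er$ be the sum of the terms with $S\ne\emptyset$, so that $E(\Er\mid\Hs)=0$. The terms with $S=\emptyset$ add up to $au^k+B$, where $B=-\sum_{\bm l\notin\mathcal I_k}W_{\emptyset,\bm l}$. By H\"older's inequality,
$$\|B(x)\|_{(2)}\le C\sum_{\bm l\notin\mathcal I_k}2^{-s|\bm l|_1}\le C2^{-s\Lambda}\sum_{\bm l}2^{-sD(\bm l)/(8k)}\le C\rho .$$
The last sum is bounded uniformly in $\Lambda$, since $D$ is the distance to a set of fewer than $2^k$ points.

It remains to bound $N_\Gamma(\sum_{\bm l\in\mathcal I_k}W_{S,\bm l})$ for each non-empty $S$. Write $l^\circ=\sum_{r\notin S}l_r$.

Let $S=\{r\}$. Fix the other indices and sum over the admissible $l_r$ first. By (\ref{noise}), H\"older's inequality and (\ref{N}), this sum has $N_\Gamma^2\le C2^{-2sl^\circ}\sqrt K/m'$. Applying the triangle inequality over the other indices gives $N_\Gamma^2\le C\sqrt K/m'$ for the total.

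Let $|S|=q\ge2$ and $l^*=\max_{r\in S}l_r$. Apply the second bound in (\ref{noise}) to one factor of level $l^*$, and the first bound to the other noise factors. This gives $E\langle W_{S,\bm l},g\rangle^2\le\tau\|g\|^2$ with
$$\tau=C(m')^{-q}\,2^{-2sl^\circ}\,2^{d(\sum_{r\in S}l_r-l^*)}.$$
Applying the first bound to all noise factors gives $E\|W_{S,\bm l}\|^2\le\tau2^{dl^*}$. For $r\in S$ put $t_r=l_r-\Lambda/q$, and let $t_\Sigma$ and $t^*$ be the sum and the maximum of the $t_r$. By (\ref{N}),
\begin{equation}\label{term}
N_\Gamma(W_{S,\bm l})^2\le C\,(m')^{-q}2^{d\Lambda(q-1)/q}\min(K,2^{d\Lambda/q})^{1/2}\cdot2^{-2sl^\circ}2^{d\,\delta(\bm t)},
\end{equation}
where $\delta(\bm t)=t_\Sigma-t^*+\max(t^*,0)/2$.

We claim that $\delta(\bm t)\le-|\bm t|_1/(8k)$ on $\mathcal I_k$. We have $D(\bm l)\le|\bm t|_1+l^\circ$ and $|\bm l|_1-\Lambda=t_\Sigma+l^\circ$. So $\bm l\in\mathcal I_k$ implies $t_\Sigma\le|\bm t|_1/(8k)$. If $t^*\le0$, then $\delta(\bm t)=-|\bm t|_1+\min_r|t_r|\le-|\bm t|_1/2$, because $q\ge2$. If $t^*>0$, then $|\bm t|_1+t_\Sigma\le2kt^*$, and hence
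$$\delta(\bm t)=t_\Sigma-\frac{t^*}2\le\Big(1-\frac1{4k}\Big)t_\Sigma-\frac{|\bm t|_1}{4k}\le-\frac{|\bm t|_1}{8k}.$$
This proves the claim. Thus $\sum_{\bm l\in\mathcal I_k}2^{-sl^\circ}2^{d\delta(\bm t)/2}\le C$, uniformly in $\Lambda$. Since $2^\Lambda=\rho^{-1/s}$, the remaining factor in (\ref{term}) is a constant times the $q$-th term of $v_k(\rho,K,m')$. The triangle inequality completes the proof. \qed

\subsection{Proofs of Proposition \ref{prop:T} and Lemma \ref{lem:test}}

\begin{proof}[Proof of Proposition \ref{prop:T}]
By (C2), (C3) and $\gamma\ge s$ we have $\|P\|_{C^s}\le C$. So $|\Delta_lP|\le C2^{-ls}$ and $P=\sum_l\Delta_lP$, by (\ref{approx}). If $k^*<\infty$, the Taylor expansion of $\psi$ at $1/2$ is exact, and we apply Lemma \ref{lem:prod} to each term.

Let $k^*=\infty$. Then $\Delta_lu=\Delta_lP$ for $l>l_0$, and $\Delta_lu=-\varepsilon_l^{(0)}$ for $l\le l_0$. The summands in (\ref{block}) are bounded by $C2^{ld}$ and have conditional second moment at most $C2^{ld}$. For $l\le l_0$ we have $2^{ld}\le m'$, so Rosenthal's inequality gives, for each fixed $r\ge2$,
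$$\|\varepsilon_l^{(0)}(x)\|_{(r)}\le C(2^{ld}/m')^{1/2}\le C2^{-ls}.$$
Lemma \ref{lem:prod} therefore applies with $a=\tilde\psi^{(k)}(\hat P)/k!$ for each $k\le J$. Summing over $l$ also gives $\|u(x)\|_{(r)}\le Cm^{-s/(2s+d)}$. By Taylor's formula,
$$\Big|\theta-\sum_{k=0}^J\tilde\psi^{(k)}(\hat P)u^k/k!\Big|\le C|u|^{J+1}.$$
The $\|\cdot\|_{(2)}$ norm of the right side is at most $Cm^{-(J+1)s/(2s+d)}\le Cn^{-1}$. We include this remainder in $B$, and use $m'\asymp m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $\bm\mu$ and $\bm\Sigma$ be the mean and the covariance matrix of $\Gamma_\rho T_1$. The Hilbert--Schmidt norm of $\bm\Sigma$ is at most $An\rho^2$. Then $EU=\|\bm\mu\|^2$ and
$$var(U)=\frac4n\langle\bm\mu,\bm\Sigma\bm\mu\rangle+\frac{2\,\mbox{tr}(\bm\Sigma^2)}{n(n-1)}\le C(\rho^2\|\bm\mu\|^2+\rho^4).$$
If $f\in\M$, then $\|\bm\mu\|\le A\rho$. In general $\dist(f,\M)\le\|\Gamma_\rho f\|+\|f-\Pi_{l_\rho}f\|$, so $\|\bm\mu\|\ge\dist(f,\M)-C\rho$ by (\ref{approx}). Chebyshev's inequality gives the result if we choose first $C_1$ and then $C_2$ large enough.
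\end{proof}

\subsection{Proof of Proposition \ref{prop:low}}

We use the following form of the second moment method.

\begin{lemma}\label{lem:mix}
Let finitely many indices $e$ be divided into groups $\mathcal G_\iota$, and let $\sigma_\iota$ be independent random signs. Given the signs, let independent finitely valued variables have the probability mass functions $R_e+\sigma_\iota S_e$, $e\in\mathcal G_\iota$, where $R_e>0$. Put
$$D_e=\sum_y\frac{S_e(y)^2}{R_e(y)},\qquad\Xi=\sum_\iota\ \sum_{\{e,e'\}\subset\mathcal G_\iota,\ e\ne e'}D_eD_{e'}.$$
Then the total variation distance between their joint distribution and $\bigotimes_eR_e$ is at most $\sqrt\Xi$.
\end{lemma}

\begin{proof}
The second moment of the likelihood ratio is
$$\prod_\iota\frac12\Big\{\prod_{e\in\mathcal G_\iota}(1+D_e)+\prod_{e\in\mathcal G_\iota}(1-D_e)\Big\}.$$
Factor $\iota$ is the sum of $\prod_{e\in\mathcal A}D_e$ over the subsets $\mathcal A\subset\mathcal G_\iota$ of even size. Each such subset splits into pairs, so the factor is at most $\prod_{\{e,e'\}}(1+D_eD_{e'})$. The second moment is thus at most $\exp(\Xi)$. By Jensen's inequality the Kullback--Leibler divergence is at most $\Xi$. Now use Pinsker's inequality.
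\end{proof}

\paragraph{The term $n^{-1/2}$.} Take a smooth $g\notin\M$ whose two H\"older norms are at most $L/2$. Let $\theta_i=\xi_ig$, where $\xi_i=\pm1$ has mean $0$ in one model and $\lambda n^{-1/2}$ in the other. Even if the $\xi_i$ were observed, the Kullback--Leibler divergence would be at most $\lambda^2$. A small $\lambda$ gives the bound for testing. For estimation, take $g$ proportional to the column concerned.

\paragraph{Choice of the scales.} Put $\rho=(nm^k)^{-1/\kappa_k}$ and $\gamma_k=\max(\gamma,ks)$. Fix a positive integer $K_0\ge4p/(1-2\alpha)$. With a small constant $\lambda>0$, set
\begin{equation}\label{scales}
H=1/\lceil K_0\rho^{-1/\gamma_k}\rceil,\qquad h=\rho^{1/(ks)}/(8K_0),\qquad a=\lambda\rho^{1/k}.
\end{equation}
Then $h\le H/4$, $ah^{-s}\le C\lambda$ and $a^kH^{-\gamma}\le C\lambda^k$. By (\ref{kappa}),
\begin{equation}\label{budget}
nm^kH^{d/2}h^{(k-1)d}a^{2k}\le\lambda^{2k}.
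\end{equation}
Here and below the constants $C$ do not depend on $\lambda$. Divide $[0,1]^d$ into the $K=H^{-d}\ge K_0$ cubes $H(\iota+[0,1)^d)$. Let $0\le\omega\le1$ be smooth, non-zero and supported in $(1/4,1/2)^d$, and put $\omega_\iota(z)=\omega(z/H-\iota)$. In (\ref{constr}) we take $w=0$ for the null model, so that $f=0$. For the alternatives we take $w=\sum_\iota\sigma_\iota\omega_\iota$, with random signs $\sigma_\iota$ common to all clusters.

\paragraph{The models satisfy (C3).} We have $\Theta(0,\xi)=\theta_0$. On heads, the derivatives of $\theta-\theta_0$ of each fixed order $r\ge0$ are therefore bounded by $Cah^{-r}$, and $\|\theta-\theta_0\|_{C^s}\le Cah^{-s}$. By (\ref{G}) and (\ref{fw}), $\|f_w\|_{C^\gamma}\le Ca^kH^{-\gamma}$. So $f_w$ and $b=\theta-f_w$ satisfy (C3) when $\lambda$ is small.

\paragraph{Separation.} By (\ref{fw}), $f_w=\sum_\iota\sigma_\iota g_\iota$, where the $g_\iota$ are translates of each other and $g_\iota$ is supported in cube $\iota$. For small $t>0$, $G(t)$ has constant sign and $|G(t)|\ge ct^k$. Hence $|\int g_\iota|\ge ca^kH^d$, and the Cauchy--Schwarz inequality gives $\|f_w\|\ge ca^k$. The $g_\iota$ are orthogonal and have equal norms, so
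$$E\|\Gamma_\M f_w\|^2=\sum_\iota\|\Gamma_\M g_\iota\|^2\le p\|f_w\|^2/K .$$
By Markov's inequality,
\begin{equation}\label{sep}
\dist(f_w,\M)\ge\|f_w\|/\sqrt2\quad\mbox{with probability at least }1-2p/K\ge1-(1-2\alpha)/2 .
\end{equation}

\paragraph{The information in one cell.} We reveal the coins and the shifts, which can only help a test, and we condition on them and on the covariates. Their distribution does not depend on $w$. Given also the signs, the outcomes in different cells or clusters are independent. Consider a cell of a cluster with heads, containing $N$ covariates. Given $\xi_z=\xi$, its outcomes have a product distribution $R^\xi$ with success probabilities $q_j+t_j\xi$. Here $0\le t_j\le a$, and $q_j=Q(t_j)$ is bounded away from $0$ and $1$. Unconditionally on $\xi_z$ their distribution is $R+w(z)S$, where $R=\int R^\xi d\nu_0$ and $S=\int R^\xi d(\nu_1-\nu_0)$. We show that
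\begin{equation}\label{cell}
\sum_yS(y)^2/R(y)\le Ca^{2k}(N)_k,\qquad(N)_k=N(N-1)\cdots(N-k+1).
\end{equation}
We have $R\ge2^{-k}R^0$ and
$$\frac{R^\xi(y)}{R^0(y)}=\prod_j\Big\{1+\xi t_j\frac{y_j-q_j}{q_j(1-q_j)}\Big\}.$$
The products of the $y_j-q_j$ over different sets of indices are orthogonal under $R^0$. Also, $\int\xi^rd(\nu_1-\nu_0)$ is zero for $r<k$ and at most one in absolute value otherwise. The left side of (\ref{cell}) is therefore at most
$$2^k\sum_{r\ge k}\binom Nr(Ca^2)^r\le2^k\binom Nk(Ca^2)^k(1+Ca^2)^N .$$
This proves (\ref{cell}) if $Na^2\le2k$. Otherwise $N>2k$ and $a^{2k}(N)_k\ge(Na^2/2)^k\ge1$, while the left side is at most one because $|S|\le R$.

\paragraph{The bound for testing.} Apply Lemma \ref{lem:mix}, with $\mathcal G_\iota$ consisting of the pairs $e=(i,z)$ for which cluster $i$ has heads and $\omega_\iota(z)\ne0$. The remaining outcomes do not depend on the signs. The cells in $\mathcal G_\iota$ lie inside cube $\iota$, so $|\mathcal G_\iota|\le n(H/h)^d$. For $e\ne e'$, in the same cluster or not, the factorial moments of the multinomial distribution give $E\{(N_e)_k(N_{e'})_k\}\le(Cmh^d)^{2k}$, conditionally on the coins and the shifts. By (\ref{cell}) and (\ref{budget}),
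$$E\Xi\le CH^{-d}\big\{n(H/h)^d(mh^d)^ka^{2k}\big\}^2\le C\lambda^{4k}.$$
The total variation distance between the null model and the mixture of the alternatives is at most $E\sqrt\Xi$. This is below $(1-2\alpha)/2$ for small $\lambda$. By (\ref{sep}), a test with both errors at most $\alpha$ at the separation $\|f_w\|/\sqrt2$ would force this distance to be at least $(1-2\alpha)/2$. Hence $\rho_{n,m}\ge c\lambda^k\rho$.

\paragraph{The bound for estimation.} Put $\rho=(nm^k)^{-1/\bar\kappa_k}$, $h=\rho^{1/(ks)}$ and $a=\lambda\rho^{1/k}$. Compare $w=0$ with $w=1$, or with $w$ equal to the coordinate concerned. By (\ref{fw}), $f_w$ is then constant, or affine in that coordinate, and the relevant coefficient has absolute value at least $ca^k$. Condition (C3) holds as before. At most $(3/h)^d$ cells meet $[0,1]^d$. By (\ref{cell}), the Kullback--Leibler divergence is at most $Cnh^{-d}(mh^d)^ka^{2k}=C\lambda^{2k}$. Le Cam's two-point bound completes the proof. \qed

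\subsection{Proofs of Theorems \ref{th:main}, \ref{th:est} and \ref{th:cusum}}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $k\ge d/(2s\epsilon)$, then $nm^k\ge n^{1+d/(2s)}$. Since $\kappa_k\le2+d/s$, the $k$-th term is then at most $n^{-1/2}$. So only a bounded number of terms matter, and Proposition \ref{prop:low} gives the lower bound.

For the upper bound we may assume $m\ge J+1$. Otherwise $n$ is bounded, and $\rho_{n,m}\le L$ suffices. Take $\rho=r_{n,m}$. By Proposition \ref{prop:T}, $\|ET-f\|\le C\rho$ and
$$N_{\Gamma_\rho}(T)^2\le C\{1+v_J(\rho,C\rho^{-d/\gamma},m)\}\le C\Big(1+\sum_{q=1}^Jm^{-q}\rho^{2-\kappa_q}\Big)\le Cn\rho^2 .$$
The last step uses $\rho^{-2}\le n$, and $\rho^{-\kappa_q}\le nm^q$ for $q\le J\le k^*$. Lemma \ref{lem:test} gives $\rho_{n,m}\le C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:est}]
The lower bound follows from Proposition \ref{prop:low} in the same way. Since $\bm\beta$ is bounded, we may again assume $m\ge J+1$. Take $\rho=\bar r_{n,m}$ and use Proposition \ref{prop:T} with $K=p$. Then
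$$N_{\Gamma_\M}(T)^2\le C\Big(1+\sum_{q=1}^Jm^{-q}\rho^{2-\bar\kappa_q}\Big)\le Cn\rho^2,$$
and $E\|\bm X\hat{\bm\beta}-f\|^2\le C\rho^2+\sqrt p\,N_{\Gamma_\M}(T)^2/n\le C\rho^2$.

The $k$-th term of $\bar r_{n,m}$ is $O(n^{-1/2})$ exactly when $m$ is at least of order $n^{(k-1)d/(2k^2s)}$. This exponent is largest at $k=2$, where it equals $d/(8s)$. That proves sufficiency in the last statement. Necessity follows from Proposition \ref{prop:low} with $k=2$, which holds for all $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cusum}]
Put $g_t=I(\cdot\le t)-\Gamma_\M I(\cdot\le t)$. Then $\|g_t\|\le1$, and the summands of $W_n(t)$ are $\langle T_i,g_t\rangle$. Apply Proposition \ref{prop:T} with the projection onto $g_t$. Uniformly in $t$,
$$E\Big(\frac1{\sqrt n}\sum_i\langle T_i-\theta_i,g_t\rangle\Big)^2\le C\{n\rho^2+n^{-1}+v_J(\rho,1,m)\}.$$
The same bound holds with the signs $M_i$ inserted. Since $(q-1)/q^2\le1/4$, we have $v_J(\rho,1,m)\le\sum_{q=1}^J(m\rho^{d/(4s)})^{-q}\to0$. We may therefore replace $T_i$ by $\theta_i$ in both processes.

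Now $\langle\theta_i,g_t\rangle=\langle b_i,g_t\rangle+n^{-1/2}\langle f_1,g_t\rangle$. The second term gives the drift of $W_n$ and is negligible in $W_n^*$. The functions $t\mapsto\langle b_i,g_t\rangle$ are independent, identically distributed, bounded and centered. They vanish identically only if $b_i\in\M$. The central limit theorem in Hilbert space gives the stated limit of $W_n$. It also shows that two versions of $W_n^*$, with independent sets of signs, converge jointly to independent copies of $G_\infty$. The distribution function of $\|G_\infty\|^2$ is continuous and strictly increasing on $[0,\infty)$. At each point, the conditional distribution function of $\|W_n^*\|^2$ thus has the correct limiting mean and a variance tending to zero. Its quantiles converge as well.
\end{proof}

\subsection{Proof of Theorem \ref{th:small}}

\paragraph{Part (i).} Use the null model and the alternatives from the proof of Proposition \ref{prop:low}, with $k=m+1$, $H=1/K_0$, $h=H/4$ and a small constant $a$. Every cell has $N<k$, so $S=0$ by (\ref{cell}). All these models therefore give the data the same distribution. By (\ref{sep}), one of them has $\dist(f_w,\M)\ge\|f_w\|/\sqrt2>0$.

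\paragraph{The lower bound in (ii).} Write $\chi(v)=\psi\{(1+v)/2\}=\sum_kc_kv^k$. For both links $c_k\ge0$ for all $k$, and $c_k\ge c^k$ for odd $k$. Indeed, for the logit link $\chi=2\operatorname{artanh}$. For the probit link $\chi'=\sqrt{\pi/2}\,\exp(\chi^2/2)$ and $\chi(0)=0$. Its coefficients thus dominate those of $\sqrt2\tan(v/\sqrt2)$, which solves $\chi'=1+\chi^2/2$. Since $\chi$ is analytic on $[0,1)$ and has non-negative coefficients, Pringsheim's theorem shows that the series converges for $|v|<1$. For $v\in(0,1)$ bounded away from zero it follows that
\begin{equation}\label{deriv}
\chi^{(k)}(v)/k!\ge c_k+c_{k+1}v\ge c^k\qquad\mbox{for all }k\ge1 .
\end{equation}

In part (i) take $\theta_0=L/4$, so that $F(\theta_0)>1/2$. Near $(F(\theta_0),0)$, the derivatives of $(q,t)\mapsto\int\psi(q+t\xi)\nu(d\xi)$ are bounded uniformly over the probability measures $\nu$ on $[0,1]$. Its derivative in $q$ is uniformly bounded below. So the domain of $Q$ and the bounds on its derivatives can be taken independent of $k$. Moreover $|G(t)|\le\sup_{\xi\in[0,1]}|\Theta(t,\xi)-\theta_0|\le C|t|$. A single constant $a$ therefore ensures (C3) for all $k$, and keeps $Q(t)+t\xi$ above and bounded away from $1/2$.

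By (\ref{G}), (\ref{deriv}) and $k!\ge(k/e)^k$, we have $G(t)\ge(ct)^k$ on $[0,a]$. Since $\phi=1$ on a cube, $\int g_\iota\ge c^kH^d$ and $\|f_w\|\ge c^k$. With $k=m+1$ this gives $\rho_{n,m}\ge e^{-Cm}$.

\paragraph{The upper bound in (ii).} Put $u=2P-1$. Then $\theta=\chi(u)$, $\|u\|_{C^s}\le C$ and $|u|\le u_0$ for a constant $u_0<1$. Fix $u_1\in(u_0,1)$. Fix also $0<s'<s$ and $d'>d$ with $s'/(2s'+d')\ge s/(2s+d)-\eta$. Let $A_0=\Pi_{l_1}u$ and $A_l=\Delta_{l_1+l}u$ for $l\ge1$. By (\ref{approx}), a large constant $l_1$ ensures
$$\sum_l2^{s'l}\sup_x|A_l(x)|\le(u_0+u_1)/2 .$$
Estimate $A_l$ without bias by $\hat A_l^{(r)}$, using (\ref{block}) with $2y_j-1$ in place of $y_j$. The conditional variance is at most $C2^{d(l_1+l)}/m'$. A large constant block size $m'$ therefore ensures, for all $x$,
$$\sum_l2^{-d'l/2}E\{\hat A_l^{(r)}(x)^2\mid b\}^{1/2}\le u_1 .$$
With $J=\lfloor m/m'\rfloor$ and $2^\Lambda=n^{1/(2s'+d')}$, define
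$$T=\sum_{k=1}^Jc_k\sum_{|\bm l|_1\le\Lambda}\ \prod_{r=1}^k\hat A_{l_r}^{(r)}.$$
Recall that $c_0=0$ and $\sum_kc_ku_1^k<\infty$. We use $I(|\bm l|_1>\Lambda)\le2^{s'(|\bm l|_1-\Lambda)}$ for the bias, and $I(|\bm l|_1\le\Lambda)\le2^{d'(\Lambda-|\bm l|_1)/2}$ for the second moment. Since the blocks are conditionally independent,
\begin{align*}
|E\{T(x)\mid b\}-\theta(x)|&\le2^{-s'\Lambda}\sum_kc_ku_1^k+\sum_{k>J}c_ku_0^k\le C(2^{-s'\Lambda}+e^{-cm}),\\
\|T(x)\|_{(2)}&\le2^{d'\Lambda/2}\sum_kc_ku_1^k\le C2^{d'\Lambda/2}.
\end{align*}
The average $\bar T$ over the clusters thus has $(E\|\bar T-f\|^2)^{1/2}\le C(e^{-cm}+n^{-s'/(2s'+d')})$. We reject when $\dist(\bar T,\M)$ exceeds a large multiple of this bound, and apply Markov's inequality.

\paragraph{Part (iii).} The upper bound follows from (ii), since $\eta$ is arbitrary. For each fixed $k$, Proposition \ref{prop:low} gives $\rho_{n,m}\ge n^{-1/\kappa_k-o(1)}$. Finally, $1/\kappa_k\to s/(2s+d)$. \qed

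\subsection{Proof of Theorem \ref{th:gauss}}

Put $\rho=n^{-1/\kappa_2}$. For both links every derivative of $F$ is bounded. With $\zeta$ standard normal, let
$$p_r(\vartheta,v)=E\{F(\vartheta+\sqrt v\,\zeta)^r\},\qquad r=1,2 .$$
These functions solve the heat equation and are smooth on $\mathbb R\times[0,\infty)$.

\paragraph{Two moments determine $f$.} At $v=0$ the Jacobian determinant of $(p_1,p_2)$ is $F'(\vartheta)^3$. For $v>0$ it is
$$v^{-1/2}\{E(F')E(FF'\zeta)-E(F'\zeta)E(FF')\},$$
with $F$ and $F'$ evaluated at $\vartheta+\sqrt v\zeta$. This is a positive multiple of the covariance of $F$ and $\zeta$ under the normal distribution reweighted by $F'$. It is positive because $F$ is strictly increasing. For each $v$, $p_1$ increases in $\vartheta$ from $0$ to $1$. So each level set of $p_1$ is a graph over $v\ge0$, and $p_2$ increases strictly along it. Thus $(p_1,p_2)$ is a smooth embedding of $[-L,L]\times[0,L^2]$. By local inversion and a partition of unity, there is a smooth, compactly supported $\Psi$ on $\mathbb R^2$ such that, under (C3$'$),
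$$f(x)=\Psi\{\bm p(x)\},\qquad\bm p(x)=\big(EP(x),EP(x)^2\big).$$

\paragraph{Upper bound.} We may assume $n\ge4$. Around any $x_0$, $\theta(x)$ is a random polynomial of degree below $s$ plus a remainder. By normality, all moments of the coefficients are bounded, and each $\|\cdot\|_{(r)}$ norm of the remainder is at most $C|x-x_0|^s$. Inserting this into Taylor's formula for $F$ gives the same property for $P$. Since $\Pi_l$ reproduces polynomials, $\|P(x)-\Pi_lP(x)\|_{(4)}\le C2^{-ls}$. So Lemma \ref{lem:prod} applies for $k=1,2$, with $\hat P=0$ and $m'=1$.

Since $\kappa_2-2>d/(2s)$, we can fix $0<s'<s$ and $d'>d$ with $d'/(2s')\le\kappa_2-2$. Define $\Lambda'$ by $2^{-s'\Lambda'}=\sqrt\rho$. Let $\hat{\bm p}=(\hat p_1,\hat p_2)$ be the average, over half of the clusters, of
$$\Big(\sum_{l\le\Lambda'}\hat\Delta_l^{(1)},\ \sum_{l_1+l_2\le\Lambda'}\hat\Delta_{l_1}^{(1)}\hat\Delta_{l_2}^{(2)}\Big).$$
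At each $x$ its bias is at most $C2^{-s'\Lambda'}=C\sqrt\rho$, and its variance is at most $C2^{d'\Lambda'}/n\le C\rho^2$. The remainder $\mathcal R=\Psi(\bm p)-\Psi(\hat{\bm p})-\nabla\Psi(\hat{\bm p})^T(\bm p-\hat{\bm p})$ satisfies
$$|\mathcal R|\le C\min(|\hat{\bm p}-\bm p|^2,|\hat{\bm p}-\bm p|)\le C(|E\hat{\bm p}-\bm p|^2+|\hat{\bm p}-E\hat{\bm p}|).$$
Hence $E\|\mathcal R\|^2\le C\rho^2$. For each of the other clusters put
$$T=\Psi(\hat{\bm p})+\partial_1\Psi(\hat{\bm p})(V_1-\hat p_1)+\partial_2\Psi(\hat{\bm p})(V_2-\hat p_2).$$
Conditionally on the first half, Lemma \ref{lem:prod} gives $\|ET-f\|\le\|\mathcal R\|+C\rho$ and
$$N_{\Gamma_\rho}(T)^2\le C(1+\rho^{2-\kappa_1}+\rho^{2-\kappa_2})\le Cn\rho^2 .$$
With probability at least $1-\alpha/2$ we have $\|\mathcal R\|\le C\rho$. Applying Lemma \ref{lem:test} on this event gives $\rho_{n,m}^G\le C\rho$.

\paragraph{Lower bound.} Use the scales (\ref{scales}) with $k=2$, and the same cubes and functions $\omega_\iota$. Since $m$ is fixed, the value of $\rho$ used there is of the same order as here. Let $\xi_\iota$ be independent centered Gaussian fields with covariance $\int\phi(x-z)\phi(x'-z)dz/\int\phi^2$. They are smooth in mean square and have unit variance. Their values at two points at maximum-norm distance at least one are uncorrelated. For $\sigma_\iota\in\{-1,0,1\}$, let each $b_i$ be distributed as
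$$b(x)=a\sum_\iota(1+\sigma_\iota/2)^{1/2}\omega_\iota(x)\,\xi_\iota(x/h).$$
This has the form required in (C3$'$), with $\|\bm Z\|_{C^s}\le Cah^{-s}\le C\lambda$.

Put $\vartheta_0=L/2$, so that $F''(\vartheta_0)\ne0$. Define smooth functions $\Upsilon_\sigma$ on $[0,1]$ by
$$p_1\{\Upsilon_\sigma(v),(1+\sigma/2)v\}=p_1(\vartheta_0,v).$$
Then $\Upsilon_0\equiv\vartheta_0$ and $\Upsilon_\sigma(v)=\vartheta_0-\sigma vF''(\vartheta_0)/\{4F'(\vartheta_0)\}+O(v^2)$. On cube $\iota$ set $f=\Upsilon_{\sigma_\iota}(a^2\omega_\iota^2)$, so that $\|f-\vartheta_0\|_{C^\gamma}\le Ca^2H^{-\gamma}\le C\lambda^2$. For small $\lambda$ all these models satisfy (C3$'$). Taking all $\sigma_\iota=0$ gives a null model. With random signs $\sigma_\iota$, we apply (\ref{sep}) to the linear term of $f-\vartheta_0$. For small $\lambda$ this gives $\dist(f,\M)\ge ca^2-Ca^4\ge ca^2/2$, with probability at least $1-(1-2\alpha)/2$.

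Given the covariates and the signs, the outcomes of cluster $i$ in cube $\iota$ have a distribution $R_{i\iota}^{\sigma_\iota}$, independently over $(i,\iota)$. Call $(i,\iota)$ active if two covariates of that cluster in that cube are within maximum-norm distance $h$. This has probability at most $CH^dh^d$. If $(i,\iota)$ is not active, its outcomes are independent. By the choice of $\Upsilon_\sigma$, $R_{i\iota}^\sigma$ is then the same for the three values of $\sigma$.

In general, $R_{i\iota}^\sigma(y)$ is the Gaussian expectation of a function of at most $m$ variables with bounded derivatives. It is therefore twice differentiable in the mean vector and the covariance matrix, with bounded derivatives. It is also bounded away from zero. The mean and the covariance differ from their null values by $\sigma$ times a term of order $a^2$, plus $O(a^4)$. With $\bar R_{i\iota}=(R_{i\iota}^1+R_{i\iota}^{-1})/2$ we obtain
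$$|R_{i\iota}^1-R_{i\iota}^{-1}|\le Ca^2,\qquad|\bar R_{i\iota}-R_{i\iota}^0|\le Ca^4 .$$
Lemma \ref{lem:mix} compares the mixture of the alternatives with $\bigotimes\bar R_{i\iota}$. By (\ref{budget}),
$$E\Xi\le CH^{-d}(nH^dh^da^4)^2\le C\lambda^8 .$$
The expected Kullback--Leibler divergence between $\bigotimes\bar R_{i\iota}$ and $\bigotimes R^0_{i\iota}$ is at most
$$Cnh^da^8\le C\lambda^8\rho^{\,2-d/(2\gamma_2)}\le C\lambda^8,$$
because $\gamma_2=\max(\gamma,2s)\ge d/4$. For small $\lambda$, the total variation distance between the null model and the mixture is thus below $(1-2\alpha)/2$. As in the proof of Proposition \ref{prop:low}, this gives $\rho_{n,m}^G\ge c\rho$. \qed

\end{document}
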